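# Exact Regret Expansions for Randomized Multi-Armed Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baudry, Suzuki and Honda gave general conditions under which a randomized bandit policy pulls a sub-optimal arm at most $(1+o(1))\log T/D$ times in expectation, for a divergence $D$. We determine the following terms of the expansion, for a wider class of policies that includes unmodified Thompson Sampling (TS). Under local regularity conditions, the expected number of pulls *equals* $(\log T-\beta\log\log T)/D+O(1)$, where $\beta$ is read from the sampling probabilities. If the best arm is unique and a non-lattice condition holds, we also compute the constant term, leaving an error $o(1)$. In exponential families, $\beta=0$ for Minimum Empirical Divergence (MED) and $\beta=1/2$ for TS. For bounded rewards, Non-Parametric TS switches between these two values according to an explicit criterion. Under a moment condition, the remainder of MED is at most a constant.

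## 1 Introduction

In a stochastic bandit with $K\ge2$ arms, arm $k$ produces independent rewards with distribution $F_k$ and mean $\mu_k$. The learner pulls an arm $A_t$ at round $t$, and $N_k(T)$ counts the pulls of arm $k$ in the first $T$ rounds. With $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$, the regret is $\mathcal R_T=\sum_k\Delta_k\,\mathbb E[N_k(T)]$.

Suppose that a policy has sub-polynomial regret on every instance from a family $\mathcal F$. By Lai and Robbins (1985) and Burnetas and Katehakis (1996), each sub-optimal arm then satisfies

$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{\mathcal K_{\inf}(F_k,\mu^\star)},\qquad \mathcal K_{\inf}(F,m)=\inf\{\mathrm{KL}(F,G):G\in\mathcal F,\ \mu_G>m\},\tag{1}$$

where $\mu_G$ is the mean of $G$.

Baudry, Suzuki and Honda (2023), cited below as BSH, study policies whose sampling probabilities decay exponentially at a rate given by a divergence $D_\pi$, damped by a sequence $(a_n)$. Their main theorem states that, under four conditions on $D_\pi$ and for every $c>\lim a_n$,

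$$\mathbb E[N_k(T)]\le(1+c)\frac{\log T}{D_\pi(F_k,\mu^\star)}+o_c(\log T).\tag{2}$$

We turn this inequality into an equality with a bounded or vanishing error.

**Families of distributions.** Our applications concern three models considered by BSH: single-parameter exponential families (SPEF), all distributions on $[0,1]$, and distributions with a known bound on a moment $\mathbb E[h(|X|)]$.

### 1.1 Asymptotically optimal bandit algorithms

Several kinds of policies attain (1). Optimistic ones include KL-UCB (Cappé et al., 2013) and its extensions to heavy tails and generic families (Agrawal et al., 2021; Panda and Agrawal, 2026).

TS (Thompson, 1933) is optimal for Bernoulli rewards (Kaufmann et al., 2012; Agrawal and Goyal, 2017) and for SPEF (Korda et al., 2013). Its non-parametric version, NPTS, is optimal for bounded rewards (Riou and Honda, 2020).

MED is due to Honda and Takemura (2011), and has also been studied as Maillard Sampling (Bian and Jun, 2022; Qin et al., 2025). Ramdas (2026) characterizes the families on which (1) can be attained.

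### 1.2 Results beyond the leading term

Most known upper bounds have a remainder that is a positive power of $\log T$. After tuning their free parameters, the exponent is $2/3$ for Bernoulli TS (Agrawal and Goyal, 2017) and $4/5$ for Maillard Sampling on SPEF (Qin et al., 2025). For KL-UCB it is $1/2$ on SPEF (Cappé et al., 2013) and $2/3$ with heavy tails (Agrawal et al., 2021).

The closest results concern two deterministic policies. For bounded rewards, Honda and Takemura (2015) obtain an upper bound for IMED with a negative $\log\log T$ term. Garivier et al. (2022) prove the upper bound $(\log T-\log\log T)/\mathcal K_{\inf}+O(1)$ for KL-UCB-switch with a known horizon. Both bound the empirical divergence from below by a random walk, an idea that we use.

In the other direction, Garivier et al. (2019) show that policies with a uniform logarithmic guarantee can gain at most $O(\log\log T)$ over (1). Fan and Glynn (2022) prove a law of large numbers and a central limit theorem for the regret of TS and UCB, at the scale $\sqrt{\log T}$. We know of no earlier result that identifies the second-order or constant term of the expected regret of TS or MED.

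### 1.3 Outline and contributions

The bound (2) is the same for all asymptotically optimal policies. Yet the experiments of BSH show MED behind TS in parametric models, and level with NPTS in non-parametric ones.

> *Which features of a randomized policy determine its regret beyond the leading term?*

Section 2 presents the policies. In Section 3 we replace the sampling assumption of BSH by one weaker inequality. It holds for TS itself, whereas their theorem treats the variant TS$^\star$. Our main result, Theorem 2, then gives matching upper and lower bounds up to $O(1)$, and an expansion up to $o(1)$.

Section 4 verifies its conditions for MED, TS and TS$^\star$ on SPEF and on bounded distributions. It also verifies the conditions of the upper bound for MED under a moment constraint. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and terminology

The instance is fixed, and constants $c,C>0$ may depend on it and on the policy. Arm 1 is optimal, and $K^\star$ is the number of optimal arms.

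The $i$-th pull of arm $k$ returns $X_{k,i}$. The first $n$ rewards of this arm have empirical distribution $F_{k,n}$ and mean $\mu_{k,n}$. A policy first pulls each arm $n_0\ge0$ times. We write $p_k(t)$ for the probability that $A_t=k$ given the past, and $\mu^\star(t)$ for the best empirical mean before round $t$.

The symbols $\mathcal E_0,\mathcal E_1,\dots$ denote independent standard exponential variables, independent of the rewards. A real random variable is *non-arithmetic* if it is not concentrated on $r\mathbb Z$ for any $r>0$. A statement indexed by $n$ holds *typically* if its probability is $1-o(1/n)$.

### 2.2 The randomized policies under study

**Minimum Empirical Divergence.** Let $D_\pi(F,m)\ge0$ be non-decreasing in $m$ and zero for $m\le\mu_F$. Given $a_n\ge0$, put

$$W_{k,n}(m)=\exp\Big(-\frac{nD_\pi(F_{k,n},m)}{1+a_n}\Big).$$

MED uses $n_0=1$ and takes $p_k(t)$ proportional to $W_{k,N_k(t-1)}(\mu^\star(t))$.

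**Thompson Sampling.** Each arm independently draws a sampled mean $\tilde\mu_k$ from a distribution determined by its own rewards. Its boundary crossing probability is

$$G_{k,n}(m)=\mathbb P(\tilde\mu_k\ge m\mid X_{k,1},\dots,X_{k,n}).$$

TS pulls an arm with the largest sampled mean, and may use $n_0=0$ or $n_0=1$. The variant TS$^\star$ of BSH uses $n_0=1$ and chooses uniformly among candidates. The candidates are the empirically best arms and the arms with $\tilde\mu_k\ge\mu^\star(t)$.

## 3 Theoretical results: exact analysis of randomized policies

### 3.1 Proposed conditions

#### 3.1.1 One inequality on the sampling probabilities

**Assumption 1.** For each arm $k$ and $n\ge n_0$, there are non-increasing functions $\underline Q_{k,n},\overline Q_{k,n}:\mathbb R\to[0,\infty]$, determined by the first $n$ rewards of the arm. For all $t>Kn_0$, $j\ne k$ and $m$, they satisfy

$$p_k(t)\le\overline Q_{k,N_k(t-1)}(m)+\frac{p_j(t)}{\underline Q_{j,N_j(t-1)}(m)}.\tag{3}$$

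A fraction with denominator zero is read as $+\infty$. We write $Q$ when $\underline Q=\overline Q$.

For comparison, Assumption 1 of BSH requires sub-exponential sequences $c_n,C_n$ such that, with $n=N_k(t-1)$ and for all $j\neq k$,

$$c_n^{-1}\,W_{k,n}(\mu^\star(t))\,p_j(t)\le p_k(t)\le C_nW_{k,n}(\mu^\star(t)).\tag{4}$$

**Lemma 1.** *Assumption 1 holds in the following cases. In the first three, the functions are set to $+\infty$ for $m\le\mu_{k,n}$.*

1. *Any policy satisfying (4), with $\overline Q=C_nW$ and $\underline Q=W/c_n$.*
2. *MED, with $Q=W$.*
3. *TS$^\star$, with $Q=G/2$.*
4. *TS, with $Q=G/(1-G)$.*

*Proof.* We omit sample sizes. Under (4), if $\mu^\star(t)\ge m$ then $p_k\le\overline Q_k(m)$. Otherwise the empirical mean of arm $j$ is below $m$, and $p_j\ge\underline Q_j(m)p_k$. MED satisfies (4) with $c_n=C_n=1$, since its largest weight is one.

For TS$^\star$, suppose that $\mu^\star(t)\ge m$ and $Q_k(m)<\infty$. Then another arm is a candidate, so $p_k\le G_k(m)/2$. Suppose instead that $\mu^\star(t)<m$, and let $\Sigma$ count the candidates other than $j$ and $k$. As observed by BSH,

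$$p_j\ge G_j(m)\,\mathbb E\frac1{2+\Sigma}\ge\frac{G_j(m)}2\,\mathbb E\frac1{1+\Sigma}\ge\frac{G_j(m)}2\,p_k.$$

For TS we follow Agrawal and Goyal (2017). We have $p_k\le G_k(m)+\prod_l(1-G_l(m))$ and $p_j\ge G_j(m)\prod_{l\ne j}(1-G_l(m))$, which give (3). ∎

#### 3.1.2 Properties required of the functions $Q$

The first group of conditions ensures logarithmic regret.

**Assumption 2.** There are $m_0<\mu^\star$ and $\gamma>0$ such that:

- **(B1)** $\sum_n\mathbb E[1/\underline Q_{1,n}(m_0)]<\infty$.
- **(B2)** $\sum_n\mathbb P(\overline Q_{k,n}(m_0)>e^{-\gamma n})<\infty$ for every sub-optimal arm $k$.

The second group describes $Q$ near $\mu^\star$. Fix a sub-optimal arm $k$, a real number $\beta$, and a function $\phi$ such that

$$D=\mathbb E_{F_k}[\phi]>0,\qquad \mathbb E_{F_k}[e^{s|\phi|}]<\infty\ \text{ for some }s>0.$$

Let $S_i=\sum_{l\le i}\phi(X_{k,l})$, with $S_0=0$. Put $n'=\lfloor n+n^{0.9}\rfloor$ and $I_n=\{n,\dots,n'\}$. A *remainder* is a sequence of functions of the rewards of arm $k$ with bounded third absolute moments.

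**Conditions for the upper bound.**

- **(U1)** For some $\rho\in(0,1]$ and every optimal arm $j$, with probability $1-O(n^{-\rho})$ we have $\underline Q_{j,i}(\mu^\star-n^{-\rho})\ge e^{n^\rho}$ for all $i\ge n$.
- **(U2)** For some remainder $\zeta_n^-$, typically $\overline Q_{k,i}(\mu^\star-n^{-2})\le n^{-\beta}e^{-S_i-\zeta_n^-}$ for all $i\in I_n$.

**Conditions for the lower bound.**

- **(L1)** For some $\rho\in(0,1]$ and every optimal arm $j$, with probability $1-O(n^{-\rho})$ we have $\overline Q_{j,i}(\mu^\star+n^{-\rho})\le n^{-\rho}$ for all $i\ge n$.
- **(L2)** For some remainder $\zeta_n^+$, typically $\underline Q_{k,i}(\mu^\star+n^{-2})\ge n^{-\beta}e^{-S_i-\zeta_n^+}$ for all $i\in I_n$.
- **(L3)** Typically $\underline Q_{k,i}(\mu^\star+n^{-2})\ge e^{-nD-n^{0.8}}$ for all $n_0\le i\le n$.

**Condition for the constant term.**

- **(S)** There is a remainder $\xi_n$, depending only on the first $n$ rewards, such that $\mathbb E[\xi_n]\to\bar\xi$ and $\zeta_n^\pm-\xi_n\to0$ in probability.

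Conditions (U1) and (L1) say that a well-sampled optimal arm locates $\mu^\star$ accurately. Conditions (U2) and (L2) say that $-\log Q_{k,i}$ is a random walk plus $\beta\log i$ plus a term of constant order.

### 3.2 Regret expansion under the generic assumptions

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) Under (U1) and (U2),*
$$\mathbb E[N_k(T)]\le\frac{\log T-\beta\log\log T}{D}+O(1).$$

*(ii) Under (L1), (L2) and (L3),*
$$\mathbb E[N_k(T)]\ge\frac{\log T-\beta\log\log T}{D}-O(1).$$

*(iii) Suppose that these five conditions and (S) hold, that $K^\star=1$, and that $\phi(X_{k,1})$ is non-arithmetic. Then*

$$\mathbb E[N_k(T)]=\frac1D\Big(\log T-\beta\log\frac{\log T}{D}-\bar\xi-\bar\eta\Big)+\frac{\mathbb E_{F_k}[\phi^2]}{2D^2}+o(1),\tag{5}$$

*where $\bar\eta=\mathbb E\big[\log\sum_{i\ge0}\mathcal E_ie^{-S_i}\big]$ is finite.*

#### 3.2.1 Structure of the proof

The proof, given in Appendix A, rests on three lemmas. The first lets us discard any event of probability $o(1/\log T)$.

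**Lemma 3.** *Under Assumptions 1 and 2, for each sub-optimal arm $k$ there is an integrable random variable $R_k$ such that $N_k(T)\le\frac2\gamma\log T+R_k$ for all $T$. Moreover, $\mathbb E[N_k(T)]\le\frac1\gamma\log T+O(1)$.*

When arm $k$ has $i$ samples, it waits about $\mathcal E_i/Q_{k,i}(\mu^\star)$ rounds for the next one. This leads us to define

$$Z_i=\log\sum_{l=1}^i\mathcal E_le^{S_l},\qquad\tau(x)=\min\{i\ge1:Z_i>x\}.\tag{6}$$

**Lemma 4.** *The quantities $\mathbb E[\tau(x)]-x_+/D$ and $\mathbb E[(\tau(x+1)-\tau(x))^2]$ are bounded over $x\in\mathbb R$. In the non-arithmetic case, as $x\to\infty$,*

$$\mathbb E[\tau(x)]=\frac{x-\bar\eta}D+\frac{\mathbb E[\phi^2]}{2D^2}+o(1).$$

The last lemma reduces the bandit problem to this passage time. Set

$$b=\log T,\qquad n=\big\lfloor b/D-\tfrac12(b/D)^{0.9}\big\rfloor,\qquad x_T=b-S_n-\beta\log n.\tag{7}$$

Let $Z'$ and $\tau'$ be defined as in (6) from the shifted sequence $(S_{n+l}-S_n,\mathcal E_{n+l})_{l\ge1}$. They are independent of the first $n$ rewards of arm $k$.

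**Lemma 5.** *Let Assumptions 1 and 2 hold. The bandit process can be constructed jointly with $(\mathcal E_i)$ so that, for some deterministic $\epsilon_T\to0$, the following hold with probability $1-o(1/b)$:*

$$\begin{aligned}N_k(T)&\le n+\tau'(x_T-\zeta_n^-+\epsilon_T)&&\text{under (U1), (U2)},\\ N_k(T)&\ge n+\tau'(x_T-\zeta_n^+-\log K^\star-\epsilon_T)&&\text{under (L1)–(L3)}.\end{aligned}$$

### 3.3 Discussions

**Comparison with the theorem of BSH.** Suppose that its hypotheses hold, with the sampling condition (4), and that $D_\pi(F_j,\mu^\star)>0$ for all sub-optimal $j$. Their proof shows that

$$\sum_nc_n\,\mathbb E\big[\mathbf 1\{\mu_{1,n}\le m_0\}/W_{1,n}(m_0)\big]<\infty\quad\text{for every }m_0<\mu^\star,$$

which gives (B1). Their property (A2) states that $\sum_n\mathbb P(D_\pi(F_{k,n},m_0)\le D_\pi(F_k,m_0)-\delta)<\infty$ for all $\delta>0$. It gives (B2) for arm $k$ whenever $\gamma<D_\pi(F_k,m_0)/(1+\lim a_n)$. Letting $m_0\uparrow\mu^\star$ in Lemma 3, whose proof uses (B2) only for arm $k$, recovers (2).

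A linear minorant of the divergence is then the main ingredient needed to sharpen (2).

**Corollary 6.** *In this setting, let $a_n=O(1/n)$ and $C_n=O(n^{-\beta})$, and let the optimal arms have finite variance. Suppose that $\phi$ is as in Section 3.1.2, with $D=D_\pi(F_k,\mu^\star)$, and that typically*

$$iD_\pi(F_{k,i},\mu^\star-n^{-2})\ge S_i-C\quad\text{for all }i\in I_n.\tag{8}$$

*Then $\mathbb E[N_k(T)]\le(\log T-\beta\log\log T)/D_\pi(F_k,\mu^\star)+O(1)$.*

*Proof.* Doob's inequality for the reversed martingale of empirical means gives, for an arm of finite variance,

$$\mathbb P\Big(\sup_{i\ge n}|\mu_{j,i}-\mu_j|>\tfrac12n^{-1/4}\Big)=O(n^{-1/2}).\tag{9}$$

Since $\underline Q$ is infinite below the empirical mean, (U1) holds with $\rho=1/4$. Typically $|S_i-iD|\le n^{0.6}$ on $I_n$. Then (8) forces $\mu_{k,i}<\mu^\star-n^{-2}$, and $(S_i-C)/(1+a_i)\ge S_i-O(1)$. So (U2) holds with a constant remainder. ∎

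**Relation to renewal theory.** Freezing a slowly changing perturbation of a random walk is the method of nonlinear renewal theory (Lai and Siegmund, 1977, 1979). Kim and Woodroofe (2006) extended it to stationary perturbations, and Lemma 4 is a result of that type, which we prove directly. Waiting times between pulls of TS also drive the analysis of Fan and Glynn (2022). The step specific to our problem is the reduction in Lemma 5, which is accurate enough to preserve expectations up to $o(1)$.

## 4 Applications of Theorem 2: exact regret of various policies

The results of this section are proved in Appendix B.

### 4.1 Single-parameter exponential families

Consider a non-degenerate family of densities $e^{\theta x-\psi(\theta)}$ whose natural parameter space is an open interval. Let $\theta_j$ be the parameter of arm $j$, let $\theta^\star=\theta_1$, and let $V_k$ be the variance of arm $k$. We write $\mathrm{kl}(x,m)$ for the KL divergence as a function of the means.

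MED uses $D_\pi(F,m)=\mathrm{kl}(\mu_F,m)\mathbf 1\{\mu_F<m\}$, with $a_n>0$ and $na_n\to a\in(0,\infty)$. TS and TS$^\star$ use any proper prior density $w$ on $\theta$ that is continuous and positive on an open interval containing all the $\theta_j$.

**Corollary 7.** *Let $\phi=\log(\mathrm dF_k/\mathrm dF_1)$, so that $D=\mathrm{kl}(\mu_k,\mu^\star)$. Then*

$$\mathbb E[N_k(T)]=\frac{\log T-\beta\log\log T}{D}+O(1),\tag{10}$$

*with $\beta$ as below. If $K^\star=1$ and $\phi(X_{k,1})$ is non-arithmetic, then (5) holds.*

| Policy | $\beta$ | $\bar\xi$ |
|---|---|---|
| MED | $0$ | $\frac12-aD$ |
| TS | $\frac12$ | $\frac12+g$ |
| TS$^\star$ | $\frac12$ | $\frac12+g+\log2$ |

*Here $g=\log\big(\Delta_k\sqrt{2\pi/V_k}\;w(\theta_k)/w(\theta^\star)\big)$.*

In particular, (10) holds with $\beta=1/2$ for Beta–Bernoulli TS on every instance with means in $(0,1)$. The non-arithmetic condition is automatic for continuous families. For example, with Gaussian rewards of variance one and a unique best arm, TS satisfies

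$$\mathbb E[N_k(T)]=\frac2{\Delta_k^2}\Big(\log T-\frac12\log(4\pi\log T)+\log\frac{w(\mu^\star)}{w(\mu_k)}+\frac12-\bar\eta\Big)+\frac12+o(1).$$

### 4.2 Bounded distributions

Let $\mathcal F$ consist of all distributions on $[0,1]$, and let $\mu^\star<1$. Honda and Takemura (2010) showed that, for $m<1$,

$$\mathcal K_{\inf}(F,m)=\max_{\lambda\in[0,1]}\mathbb E_F\log\Big(1+\lambda\frac{m-X}{1-m}\Big).\tag{11}$$

MED uses this divergence with $a_n=0$. NPTS and NPTS$^\star$ are TS and TS$^\star$ with the sampled mean $(\mathcal E_0+\sum_{l=1}^n\mathcal E_lX_{k,l})/\sum_{l=0}^n\mathcal E_l$, where the exponentials are redrawn at each round.

For $X\sim F_k$, let $U=(\mu^\star-X)/(1-\mu^\star)$, and let $\lambda^\star$ attain (11) at $(F_k,\mu^\star)$. Define

$$\phi(X)=\log(1+\lambda^\star U),\qquad\kappa=\mathbb E\Big[\frac{1-\mu^\star}{1-X}\Big]\in(0,\infty].$$

**Corollary 8.** *Equation (10) holds with $D=\mathcal K_{\inf}(F_k,\mu^\star)$ and $\beta$ as below. If $K^\star=1$, $\kappa\ne1$ and $\phi(X)$ is non-arithmetic, then (5) holds.*

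| Policy | $\beta$ if $\kappa>1$ | $\bar\xi$ if $\kappa>1$ | $\beta$ if $\kappa\le1$ | $\bar\xi$ if $\kappa<1$ |
|---|---|---|---|---|
| MED | $0$ | $\frac12$ | $0$ | $0$ |
| NPTS | $\frac12$ | $\frac12+g$ | $0$ | $0$ |
| NPTS$^\star$ | $\frac12$ | $\frac12+g+\log2$ | $0$ | $\log2$ |

*Here $g=\log\big(\lambda^\star(1-\lambda^\star)\sqrt{2\pi J}\big)$ and $J=\mathbb E[U^2/(1+\lambda^\star U)^2]$.*

### 4.3 Distributions satisfying an $h$-moment condition

Let $h$ be a non-negative convex function with $h(0)=0$ and $h(x)/x^{1+\delta}\to\infty$ for some $\delta>0$. As in BSH, let $\mathcal F$ contain the distributions with $\mathbb E[h(|X|)]<B$ for which $h(|X|)$ has a finite moment of some order above two. Their version of MED uses $D_\pi(F,m)=\mathcal K_{\inf}(F,m)\mathbf 1\{F\in\mathcal F\}$ and $a_n=0$.

**Corollary 9.** *This policy satisfies $\mathbb E[N_k(T)]\le\log T/\mathcal K_{\inf}(F_k,\mu^\star)+O(1)$ for every sub-optimal arm.*

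### 4.4 Summary and discussion

**TS and TS$^\star$.** BSH argue informally that these policies should behave alike. In Corollaries 7 and 8 their regrets differ by $O(1)$. When (5) applies, TS$^\star$ saves exactly $(\log2)/D+o(1)$ expected pulls of arm $k$.

**TS and MED.** BSH suggest that polynomial factors in the sampling probabilities explain the gap in their parametric experiments. On SPEF, these factors cost MED $(\log\log T)/(2D)+O(1)$ additional pulls. For bounded rewards the same gap appears exactly when $\kappa>1$. When $\kappa<1$ and (5) applies, MED and NPTS agree up to $o(1)$.

**Choosing $\beta$.** Fix $\beta\ge0$, and multiply each MED weight $W_{k,n}<1$ by $n^{-\beta}$. Lemma 1 still applies. The affected terms of (B1) are exponentially small in Appendix B, so the verifications there remain valid. This policy satisfies (10) with the chosen $\beta$ in Sections 4.1 and 4.2, and the corresponding upper bound in Section 4.3. For $\beta>1$, that bound is eventually smaller on each instance than the upper bounds recalled in Section 1.2. It carries no uniformity over instances.

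## 5 Conclusion and perspectives

For the policies studied here, each term of the regret has a distinct source. The exponential rate of the sampling probability gives the $\log T$ term, and its polynomial factor gives the $\log\log T$ term. The prior and the choice between TS and TS$^\star$ affect only the constant.

These expansions need local conditions that (2) does not need, and their error terms depend on the instance. We have not identified the constant term with several optimal arms, in the arithmetic case, or when $\kappa=1$. Under an $h$-moment condition we prove only the upper bound. We have not checked the conditions for Gaussian rewards with unknown variance or for centered moment constraints.

## Appendix A. Proofs related to the generic analysis

### A.1 Proof of Lemma 3

Let $R_k$ be $n_0+1$ plus the number of rounds $t>Kn_0$ with $A_t=k$ and $N_k(t-1)\ge\frac2\gamma\log t$. The pathwise bound follows from this definition.

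Consider first the counted pulls made at a sample size $i$ with $\overline Q_{k,i}(m_0)>e^{-\gamma i}$. Each $i$ accounts for at most one pull, so their expected number is finite by (B2).

At every other round with $N_k(t-1)\ge\frac2\gamma\log t$, inequality (3) gives $p_k(t)\le t^{-2}+p_1(t)/\underline Q_{1,N_1(t-1)}(m_0)$. Furthermore,

$$\mathbb E\sum_t\frac{p_1(t)}{\underline Q_{1,N_1(t-1)}(m_0)}=\mathbb E\sum_t\frac{\mathbf 1\{A_t=1\}}{\underline Q_{1,N_1(t-1)}(m_0)}\le\sum_i\mathbb E\frac1{\underline Q_{1,i}(m_0)}<\infty.$$

Hence $R_k$ is integrable. For the second claim, repeat the argument over $t\le T$ with the threshold $\frac1\gamma\log T$. The term $t^{-2}$ becomes $1/T$. ∎

### A.2 Proof of Lemma 4

Choose $s\in(0,1)$ with $\varrho=\mathbb E[e^{-s\phi}]<1$. Let

$$\sigma(x)=\min\{i\ge0:S_i>x\},\qquad\mathcal U(x)=\sum_{i\ge0}\mathbb P(S_i\le x).$$

We use three classical facts on random walks with positive drift and finite variance (Lorden, 1970; Feller, 1971, Chapter XI).

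- $\mathbb E[\sigma(x)]-x_+/D$ is bounded.
- $\mathcal U(x+1)-\mathcal U(x)$ is bounded.
- In the non-arithmetic case, $\sum_{i\ge0}\mathbb E[z(x-S_i)]\to D^{-1}\int z$ as $x\to\infty$, for every directly Riemann integrable $z$.

**Comparison with $\sigma$.** Let $\Lambda(x)$ be the last $i\ge1$ with $S_i+\log\mathcal E_i\le x$, or $0$ if there is none. Then $\tau(x)\le\Lambda(x)+1$. Since $\mathbb E[\mathcal E_1^{-s}]<\infty$, the strong Markov property and Chernoff's bound give, for $u\ge0$ and $r\ge1$,

$$\mathbb P(\Lambda(x+u)-\sigma(x)\ge r)\le\sum_{i\ge r}\mathbb P(S_i+\log\mathcal E_i\le u)\le Ce^{su}\varrho^r.\tag{12}$$

If $\tau(x)+r<\sigma(x)$, then $\sum_{l\ge1}\mathcal E_le^{S_l-x}\mathbf 1\{S_l\le x,\ S_{l+r}\le x\}>1$. We apply Markov's inequality and $\mathbb P(S_r\le y)\le e^{sy}\varrho^r$ to get

$$\mathbb P(\sigma(x)-\tau(x)>r)\le\varrho^r\sum_{l\ge1}\mathbb E\big[e^{-(1-s)(x-S_l)}\mathbf 1\{S_l\le x\}\big]\le C\varrho^r.\tag{13}$$

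The last step uses the second fact. The two boundedness claims follow from (12), (13) and the first fact.

**Expansion of $\mathcal U$.** Let

$$z(x)=\mathbf 1\{x\ge0\}-\frac{x_+-\mathbb E(x-\phi)_+}D.$$

This equals $\mathbb E(\phi-x)_+/D$ for $x\ge0$ and $\mathbb E(x-\phi)_+/D$ for $x<0$. It is monotone on each half-line, with integral $\mathbb E[\phi^2]/(2D)$. Telescoping gives $\sum_i\mathbb E[z(x-S_i)]=\mathcal U(x)-x_+/D$. So this difference is bounded, and tends to $\mathbb E[\phi^2]/(2D^2)$ in the non-arithmetic case.

**Expansion of $\mathbb E[\tau]$.** With $Z_0=-\infty$, we have $\tau(x)=\sum_{i\ge0}\mathbf 1\{Z_i\le x\}$. For $i\ge r\ge1$, let $Z_i^r=\log\sum_{i-r<l\le i}\mathcal E_le^{S_l}$, and put

$$\tau_r(x)=r+\sum_{i\ge r}\mathbf 1\{Z_i^r\le x\}\ge\tau(x).$$

The variable $Z_i^r$ is the sum of $S_{i-r}$ and an independent copy of $Z_r$. Hence, for fixed $r$,

$$\mathbb E[\tau_r(x)]=r+\mathbb E[\mathcal U(x-Z_r)]=\frac{x-\bar\eta_r}D+\frac{\mathbb E[\phi^2]}{2D^2}+o(1),\tag{14}$$

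where $\bar\eta_r=\mathbb E[Z_r-S_r]$. By time reversal, $\bar\eta_r=\mathbb E\log\sum_{0\le l<r}\mathcal E_le^{-S_l}$, which increases to $\bar\eta$. The limit is finite because $\mathbb E(\sum_l\mathcal E_le^{-S_l})^s\le\sum_l\varrho^l$. This proves the upper half of the expansion.

For the lower half, fix $\epsilon>0$ and let $u=-\log(1-e^{-\epsilon})$. If $Z_i^r\le x-\epsilon$ and $Z_i>x$, then $Z_{i-r}>x-u$ and $i\le\Lambda(x)$. Therefore

$$\tau_r(x-\epsilon)-\tau(x)\le r\mathbf 1\{Z_r>x\}+\big(\Lambda(x)-\tau(x-u)-r+1\big)_+.$$

By (12) and (13) at $x-u$, the right side has expectation at most $o(1)+C_\epsilon\varrho^{r/2}$. We combine this with (14), and let $x\to\infty$, then $r\to\infty$, then $\epsilon\to0$. ∎

### A.3 Proof of Lemma 5

Throughout, $T$ is large, and $\epsilon_T$ is a deterministic sequence tending to zero that may be enlarged from line to line.

**Exponential clocks.** Let $\mathcal T_i$ be the set of rounds $t>Kn_0$ with $N_k(t-1)=i$, and let $\lambda_t=-\log(1-p_k(t))$. We pull arm $k$ at the first round of $\mathcal T_i$ at which the accumulated sum of $\lambda_t$ over $\mathcal T_i$ reaches $\mathcal E_i$. At the other rounds we draw among the remaining arms, with probabilities proportional to $p_j(t)$ and fresh randomness. Since exponential variables are memoryless, this process has the law of the policy.

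**Settled arms.** Let $\nu=\lceil b^{3/\rho}\rceil$, with $\rho$ taken from (U1) or (L1). Note that $\nu^{-\rho}\le b^{-3}\le n^{-2}$. Call an arm *settled* if it is optimal and has at least $\nu$ samples.

Let $u_t$ be the total sampling probability of the unsettled arms. By Lemma 3, $\mathbb E\sum_{t\le T}u_t\le K\nu+O(b)=O(\nu)$. So $\sum_{t\le T}u_t\le\nu b^2$ with probability $1-O(b^{-2})$.

Call a round *exceptional* if $u_t>1/b$, which includes the initial rounds. On this event, fewer than $t_0=\lfloor\nu b^3\rfloor+1$ rounds up to $T$ are exceptional. In particular, a settled arm exists from round $t_0$ on.

**The good event.** Write $\zeta$ for $\zeta_n^-$ or $\zeta_n^+$, according to the bound being proved, and put $q_i=n^{-\beta}e^{-S_i-\zeta}$. For $i>n$,

$$\log\Big(\frac1T\sum_{l=n+1}^i\frac{\mathcal E_l}{q_l}\Big)=Z'_{i-n}-(x_T-\zeta).\tag{15}$$

We intersect the previous event with the event of (U1) or (L1) at index $\nu$, and with the events of (U2), or of (L2) and (L3), at index $n$. We also require

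$$|\zeta|\le\sqrt n,\quad\max_{i\le n'}|S_i-iD|\le n^{0.6},\quad\sum_{i\le n}\mathcal E_i\le n^3,\quad\mathcal E_{n'}\ge n^{-2},\quad N_k(t_0)\le n.$$

Each requirement fails with probability $o(1/b)$. For the first, use the third moment of $\zeta$. For the last, use $\log t_0=O(\log b)$ and the integrability of $R_k$.

By (7), both $b-nD$ and $n'D-b$ are equivalent to $\frac D2n^{0.9}$. On the good event we thus have

$$T^{-2}\le q_i\le T^{-1/2}\ \text{ for }i\in I_n,\qquad\mathcal E_{n'}/q_{n'}>2T.\tag{16}$$

**Upper bound.** Let $n<l\le n'$ and $t\in\mathcal T_l$. Then $t>t_0$, so some arm $j$ is settled. Inequality (3) at $m=\mu^\star-n^{-2}$ gives $p_k(t)\le q_l+e^{-b^3}$. By (16), $\lambda_t\le e^{\epsilon_T}q_l$.

If $N_k(T)>i$ for some $i\in(n,n']$, then the clocks $\mathcal E_{n+1},\dots,\mathcal E_i$ have all been reached by round $T$. Hence

$$\sum_{l=n+1}^i\mathcal E_l/q_l\le e^{\epsilon_T}\sum_{l=n+1}^i|\mathcal T_l|\le e^{\epsilon_T}T.$$

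By (16) this is impossible for $i=n'$, so $N_k(T)\le n'$. If $N_k(T)>n+1$, take $i=N_k(T)-1$. Then (15) gives $Z'_{i-n}\le x_T-\zeta+\epsilon_T$, which is the claim. If $N_k(T)\le n+1$, the claim holds because $\tau'\ge1$.

**Lower bound.** Let $m=\mu^\star+n^{-2}$. At a non-exceptional round $t\in\mathcal T_i$, some settled arm $j$ has $p_j(t)\ge(1-1/b)/K^\star$. Exchanging $j$ and $k$ in (3) gives

$$p_j(t)\le b^{-3}+p_k(t)/\underline Q_{k,i}(m).$$

Thus $\lambda_t\ge p_k(t)\ge e^{-\epsilon_T}\underline Q_{k,i}(m)/K^\star$. It follows that $\mathcal T_i$ contains at most $1+e^{\epsilon_T}K^\star\mathcal E_i/\underline Q_{k,i}(m)$ non-exceptional rounds.

By (L3), the sum of these bounds over $i\le n$ is at most $n+1+2K^\star n^3e^{nD+n^{0.8}}=o(T)$. Also $t_0+n'=o(T)$. If $N=N_k(T)\le n'$, counting all $T$ rounds and using (L2) yields

$$T\le o(T)+e^{\epsilon_T}K^\star\sum_{l=n+1}^N\mathcal E_l/q_l,$$

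with a deterministic $o(T)$. So $N>n$, and (15) gives $Z'_{N-n}>x_T-\zeta-\log K^\star-\epsilon_T$, which is the claim. If $N>n'$, the claim holds because (15) and (16) give $\tau'(x_T-\zeta)\le n'-n$. ∎

### A.4 Proof of Theorem 2

**Random shifts.** Let $y$ be independent of the process $\tau'$. Let $\delta$ be any random variable with $\mathbb E|\delta|^3\le C$, and let $H$ be any event. We split the interval between $y$ and $y+\delta$ into unit intervals, and apply Cauchy–Schwarz and Lemma 4 to each. This gives

$$\mathbb E\big[|\tau'(y+\delta)-\tau'(y)|\mathbf 1_H\big]\le C\sum_{l\ge0}\mathbb P(H,\ |\delta|\ge l)^{1/2}\le C\,\mathbb P(H)^{1/6}.\tag{17}$$

**Discarding the bad event.** Let $H_T$ be the event on which the relevant inequality of Lemma 5 fails, so that $\mathbb P(H_T)=o(1/b)$. Lemma 3 gives $\mathbb E[N_k(T)\mathbf 1_{H_T}]\to0$. Since $b\sim nD$, Chernoff's bound gives

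$$\mathbb E(\tau'(x_T)-n)_+\le\sum_{i\ge2n}\mathbb P(S_i+\log\mathcal E_i\le b-\beta\log n)\to0.$$

Together with (17), this shows that $\mathbb E[(n+\tau'(x_T+\delta))\mathbf 1_{H_T}]\to0$ for the shifts $\delta$ in Lemma 5. Under the respective hypotheses, we obtain

$$\begin{aligned}\mathbb E[N_k(T)]&\le n+\mathbb E[\tau'(x_T-\zeta_n^-+\epsilon_T)]+o(1),\\ \mathbb E[N_k(T)]&\ge n+\mathbb E[\tau'(x_T-\zeta_n^+-\log K^\star-\epsilon_T)]-o(1).\end{aligned}\tag{18}$$

**Parts (i) and (ii).** By (17) and Lemma 4, each expectation on the right of (18) is $\mathbb E[(x_T)_+]/D+O(1)$. The variable $x_T$ has a positive mean of order $n^{0.9}$ and fourth central moment $O(n^2)$. The expectation of its negative part therefore tends to zero. We conclude with

$$n+\frac{\mathbb E[x_T]}D=\frac{b-\beta\log n}D,\qquad\log n=\log(b/D)+o(1).\tag{19}$$

**Part (iii).** Now $\log K^\star=0$. The variable $y=x_T-\xi_n$ is independent of $\tau'$ and tends to infinity in probability. The expectation of its negative part tends to zero.

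Fix $\epsilon>0$. The event $H=\{\max_\pm|\zeta_n^\pm-\xi_n|+\epsilon_T>\epsilon\}$ has vanishing probability by (S). We use (17) on $H$, and the monotonicity of $\tau'$ outside $H$. Then (18) becomes

$$n+\mathbb E[\tau'(y-\epsilon)]-o(1)\le\mathbb E[N_k(T)]\le n+\mathbb E[\tau'(y+\epsilon)]+o(1).$$

By Lemma 4 and bounded convergence,

$$\mathbb E[\tau'(y\pm\epsilon)]=\frac{\mathbb E[x_T]-\bar\xi\pm\epsilon-\bar\eta}D+\frac{\mathbb E[\phi^2]}{2D^2}+o(1).$$

Using (19) and letting $\epsilon\to0$ proves (5). ∎

## Appendix B. Proof that the conditions hold for various families

### B.1 Two common steps

In B.2 and B.3, fix $m_0$ strictly between the sub-optimal means and $\mu^\star$, and fix $z\in(m_0,\mu^\star)$. When TS uses $n_0=0$, the values $Q_{j,0}(m)$ that we need are deterministic and bounded away from zero. So only positive sample sizes need attention.

**Conditions (B2), (U1) and (L1).** Let $m$ and $\mu_{j,i}$ lie in a small fixed neighborhood of $[\min_l\mu_l,\mu^\star]$. In both families we will check that

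$$\left.\begin{aligned}&W_{j,i}(m)\text{ and }G_{j,i}(m)&&\text{if }m>\mu_{j,i}\\&1-G_{j,i}(m)&&\text{if }m<\mu_{j,i}\end{aligned}\right\}\ \le\ C\sqrt i\,e^{-ci(m-\mu_{j,i})^2}.\tag{20}$$

Chernoff's bound on the empirical mean then gives (B2). Inequality (9) gives (U1) and (L1) with $\rho=1/4$.

**Conditions (U2), (L2) and (S).** These follow from the next lemma in all cases except $\kappa\le1$.

**Lemma 10.** *Let $M_i$ be a centered random walk built from the rewards of arm $k$, whose increments have variance $V>0$ and a finite sixth moment. Put $\chi_i=M_i^2/(2iV)$. Suppose that typically, uniformly over $i\in I_n$ and $|m-\mu^\star|\le n^{-2}$,*

$$-\log Q_{k,i}(m)=S_i+\beta\log n+g_0+\chi_i+o(1).$$

*Then (U2), (L2) and (S) hold with $\bar\xi=g_0+1/2$.*

*Proof.* Take $\xi_n=g_0+\chi_n$, whose mean is $g_0+1/2$. Let $\zeta_n^+$ and $\zeta_n^-$ be the maximum and minimum of $g_0+\chi_i$ on $I_n$, widened by the $o(1)$ term. Doob's inequality in $L^6$ bounds their third moments. Kolmogorov's inequality gives $\max_{I_n}|M_i-M_n|=O_{\mathbb P}(n^{0.45})$. Hence $\max_{I_n}|\chi_i-\chi_n|\to0$ in probability. ∎

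### B.2 Exponential families: proof of Corollary 7

Let $\theta(m)$ be the parameter with mean $m$. For $i$ observations with mean $\hat\mu$, let $\mathcal L_i(\theta)=e^{i(\theta\hat\mu-\psi(\theta))}$. Then $i\,\mathrm{kl}(\hat\mu,m)=\log(\sup\mathcal L_i/\mathcal L_i(\theta(m)))$. Define

$$P^+=\int_{\theta\ge\theta(m)}\mathcal L_iw,\qquad P^-=\int_{\theta<\theta(m)}\mathcal L_iw,$$

so that $G=P^+/(P^++P^-)$.

Let $[\theta-r,\theta+r]$ lie in a fixed compact part of the interval where $w$ is positive and continuous. Jensen's inequality cancels the linear term of $\log\mathcal L_i$, and gives for all data

$$\int_{\theta-r}^{\theta+r}\mathcal L_iw\ge c\,r\,e^{-Cir^2}\mathcal L_i(\theta).\tag{21}$$

The likelihood is unimodal and the prior is proper. So $P^+\le\mathcal L_i(\theta(m))$ if $m>\hat\mu$, and $P^-\le\mathcal L_i(\theta(m))$ if $m<\hat\mu$. Applying (21) at $\theta(\hat\mu)$, with $r$ of order $i^{-1/2}$, proves (20) for $G$. For $W$, it follows from $\mathrm{kl}(\hat\mu,m)\ge c(m-\hat\mu)^2$.

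**(B1).** For MED we use the argument of BSH. If $x\le m_0$, then $\mathrm{kl}(x,m_0)\le\mathrm{kl}(x,\mu^\star)-\mathrm{kl}(m_0,\mu^\star)$. Chernoff's bound gives $\mathbb P(\mu_{1,n}<\mu^\star,\ n\,\mathrm{kl}(\mu_{1,n},\mu^\star)\ge y)\le e^{-y}$. Hence

$$\mathbb E[1/Q_{1,n}(m_0)]\le(1+1/a_n)\,e^{-n\,\mathrm{kl}(m_0,\mu^\star)/(1+a_n)},$$

which is summable.

For TS, take $m=m_0$. Inequality (21) gives $P^+\ge cn^{-1/2}\max\{\mathcal L_n(\theta^\star),\mathcal L_n(\theta(z))\}$. By a change of measure,

$$\mathbb E_{\theta^\star}\frac{P^-}{P^+}\le C\sqrt n\int_{\theta<\theta(m_0)}\mathbb E_\theta\min\Big\{1,\frac{\mathcal L_n(\theta^\star)}{\mathcal L_n(\theta(z))}\Big\}w(\theta)\,\mathrm d\theta\le C\sqrt n\big(e^{-n\,\mathrm{kl}(z,m_0)}+e^{-n\,\mathrm{kl}(z,\mu^\star)}\big).$$

The two terms come from the events $\hat\mu\ge z$ and $\hat\mu<z$. For TS$^\star$, use $1/Q\le2\cdot\mathbf 1\{\hat\mu<m_0\}+2P^-/P^+$.

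**(L3).** Consider arm $k$, and let $M_i=i(\mu_{k,i}-\mu_k)$. Typically $|M_i|\le n^{0.6}$ and $i\,\mathrm{kl}(\mu_{k,i},\mu_k)\le\sqrt n$ for all $i\le n'$. On this event, for $\theta=\theta^\star+O(n^{-2})$,

$$\log\frac{\sup\mathcal L_i}{\mathcal L_i(\theta)}=S_i+i\,\mathrm{kl}(\mu_{k,i},\mu_k)+O(1/n).\tag{22}$$

For $i\le n$ this is at most $nD+O(n^{0.6})$, which settles MED. For TS and TS$^\star$ we have $Q\ge P^+/(2\sup\mathcal L_i)$. Applying (21) at $\theta(m)+n^{-2}$ with $r=n^{-2}$ shows that only a polynomial factor is lost.

**Local expansion.** On the same event, Taylor's formula gives $i\,\mathrm{kl}(\mu_{k,i},\mu_k)=\chi_i+O(n^{-0.2})$ for $i\in I_n$, where $V=V_k$. By (22), MED has $-\log Q_{k,i}(m)=S_i+\chi_i-aD+o(1)$.

For the posterior we use Laplace's method. The slope of $\log\mathcal L_i$ at $\theta(m)$ is $-i(\Delta_k+o(1))$, and its second derivative at its maximum is $-i(V_k+o(1))$. By concavity and properness of the prior, parameters at a fixed distance from these two points contribute exponentially less to $P^+$ and $P^-$. Thus, uniformly on the event,

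$$P^+\sim\frac{w(\theta^\star)}{i\Delta_k}\mathcal L_i(\theta(m)),\qquad P^-\sim w(\theta_k)\sqrt{\frac{2\pi}{iV_k}}\,\sup\mathcal L_i.$$

With (22), this gives $-\log(P^+/P^-)=S_i+\frac12\log n+g+\chi_i+o(1)$. In particular $P^+/P^-\to0$, so the value of $-\log Q$ for TS$^\star$ exceeds that for TS by $\log2+o(1)$. Lemma 10 and Theorem 2 conclude the proof. ∎

### B.3 Bounded distributions: proof of Corollary 8

All levels lie in $[0,m_1]$ for a fixed $m_1\in(\mu^\star,1)$. For observations $X_1,\dots,X_i$, put

$$U_l=\frac{m-X_l}{1-m}\in[-1,C],\qquad\ell_i(\lambda,m)=\sum_{l\le i}\log(1+\lambda U_l),\qquad L_i(m)=\max_{\lambda\in[0,1]}\ell_i(\lambda,m).$$

Let $\hat\lambda$ be a maximizer. The MED weight is $e^{-L_i(m)}$. We have

$$|L_i(m)-L_i(m')|\le Ci|m-m'|,\qquad e^{L_i(m)}\le e(i+1)\int_0^1e^{\ell_i(\lambda,m)}\,\mathrm d\lambda.\tag{23}$$

The first inequality follows from $1+\lambda U_l=1-\lambda+\lambda(1-X_l)/(1-m)$. It also holds for $\ell_i(1,\cdot)$ when this is finite. The second is a universal-portfolio bound (Cover, 1991). It holds because $\ell_i\ge L_i-1$ on the interval $(i\hat\lambda+[0,1])/(i+1)$.

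The next lemma uses exponential tilting, as in BSH. Related sharp estimates for Dirichlet sums appear in Belomestny et al. (2023).

**Lemma 11.** *Let $v_l=U_l/(1+\hat\lambda U_l)$ and $s^2=\sum_lv_l^2$. For NPTS, $G_i(m)=e^{-L_i(m)}\Psi$, where:*

*(a) $0\le-\log\Psi\le3+C\min\{i,\ L_i(m)-\ell_i(1,m)\}^{1/2}$.*

*(b) If $\hat\lambda\to\lambda\in(0,1)$ and $s\to\infty$, then $\Psi\sim\big(\lambda(1-\lambda)s\sqrt{2\pi}\big)^{-1}$.*

*(c) If $\hat\lambda=1$ and $s/\sum_lv_l\to0$, then $\Psi\to1$.*

*Proof.* We have $G_i(m)=\mathbb P(\mathcal E_0\ge\sum_lU_l\mathcal E_l)=\mathbb E\exp(-(\sum_lU_l\mathcal E_l)_+)$. Tilting by $\exp(-\hat\lambda\sum_lU_l\mathcal E_l)$ gives the stated identity with

$$\Psi=\mathbb E\exp(\hat\lambda\Sigma-\Sigma_+)\le1,\qquad\Sigma=\sum_lv_l\mathcal E_l.$$

The variable $\Sigma$ has variance $s^2$, and its mean is the derivative of $\ell_i$ at $\hat\lambda$. Its law is log-concave, so it puts mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007).

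If $\hat\lambda=0$, the mean is non-positive and $\Psi\ge\mathbb P(\Sigma\le0)\ge1/e$. If $\hat\lambda=1$, it is non-negative and $\Psi\ge\mathbb P(\Sigma\ge0)\ge1/e$. In the latter case Chebyshev's inequality gives (c).

If $0<\hat\lambda<1$, the mean is zero and $\mathbb P(0\le\Sigma\le2s)\ge1/e-1/4$. So $-\log\Psi\le3+2(1-\hat\lambda)s$. The numbers $y_l=(1-\hat\lambda)v_l$ lie in $[-1,C]$ and sum to zero. Hence $\sum_ly_l^2\le Ci$, and

$$\ell_i(1,m)-L_i(m)=\sum_l\log(1+y_l)\le-c\sum_ly_l^2.$$

This proves (a).

For (b), let $\iota=\sqrt{-1}$. Fourier inversion gives

$$\Psi=\frac1{2\pi s}\int_{\mathbb R}\frac{\prod_l(1-\iota uv_l/s)^{-1}}{(\hat\lambda-\iota u/s)(1-\hat\lambda+\iota u/s)}\,\mathrm du.$$

The $v_l$ are bounded and sum to zero, so the product tends to $e^{-u^2/2}$. Once all $v_l^2\le s^2/4$, concavity of the logarithm bounds its modulus by $(1+u^2/4)^{-2}$. Dominated convergence gives (b). ∎

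**Inequality (20).** If $m$ exceeds the empirical mean $\hat\mu$, Pinsker's inequality gives $G_i(m)\le e^{-L_i(m)}\le e^{-2i(m-\hat\mu)^2}$. If $m<\hat\mu$, Chernoff's bound gives $1-G_i(m)\le\mathbb P(\sum_lU_l\mathcal E_l>0)\le e^{-ci(m-\hat\mu)^2}$.

**(B1).** On $\{\mu_{1,n}\ge z\}$, the quantity $1/Q_{1,n}(m_0)$ is zero or exponentially small. On the complement, Lemma 11(a) bounds it by $Ce^{C\sqrt n+L_n(m_0)}$ for all three policies. For arm 1 at level $m_0$, we have $\mathbb E[U_l]<0$ and $U_l\le C$. Thus

$$\mathbb E\big[e^{\ell_n(\lambda,m_0)}\mathbf 1\{\mu_{1,n}<z\}\big]\le\min\{e^{-c\lambda n},\ e^{C\lambda n-cn}\}.$$

This is exponentially small uniformly in $\lambda$, so (23) gives (B1).

**(L3).** We turn to arm $k$. Since $\mathbb E[U]>0$, we have $\lambda^\star>0$. The derivative of the objective in (11) at $\lambda=1$ is $1-\kappa$, so $\lambda^\star<1$ exactly when $\kappa>1$. In both cases, optimality gives

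$$\mathbb E\frac{1+\lambda U}{1+\lambda^\star U}\le1\quad\text{for all }\lambda\in[0,1].$$

In particular $\mathbb E[e^{-\phi}]\le1$. As $\phi$ is bounded above, it has an exponential moment.

Let $\Xi_i=L_i(\mu^\star)-S_i\ge0$. By the last display and (23), $\mathbb E[e^{\Xi_i}]\le e(i+1)$. So typically $\Xi_i\le\sqrt n$ and $|S_i-iD|\le n^{0.6}$ for all $i\le n'$. Together with (23) and Lemma 11(a), this proves (L3).

On this event, $L_i(m)\ge nD/2$ for $i\in I_n$ and $|m-\mu^\star|\le n^{-2}$. In particular $\mu_{k,i}<m$ and $G_i(m)\to0$. Therefore

$$-\log Q_{k,i}(m)=S_i+\Xi_i+o(1)+\begin{cases}0&\text{for MED},\\-\log\Psi&\text{for NPTS},\\\log2-\log\Psi&\text{for NPTS}^\star.\end{cases}\tag{24}$$

**The case $\kappa>1$.** Let $M_i=\partial_\lambda\ell_i(\lambda^\star,\mu^\star)$. This is a centered walk with bounded increments of variance $J$. Typically, on $I_n$,

$$|M_i|\le n^{0.6},\qquad|\partial_\lambda^2\ell_i(\lambda^\star,\mu^\star)+iJ|\le n^{0.6}.$$

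The third derivative is $O(n)$ near $\lambda^\star$. Concavity and Taylor's formula give $\Xi_i=\chi_i+O(n^{-0.2})$, with $V=J$. They also give $\hat\lambda=\lambda^\star+O(n^{-0.4})$ and $s^2\sim nJ$, uniformly over the levels considered. By Lemma 11(b), $-\log\Psi=\frac12\log n+g+o(1)$. So Lemma 10 applies to (24).

**The case $\kappa\le1$.** Now $\lambda^\star=1$. The variables $Y_l=(1-\mu^\star)/(1-X_{k,l})$ have mean $\kappa$, and

$$\Xi_i=\max_{r\in[0,1]}\sum_{l\le i}\log(1-r+rY_l).$$

For independent non-negative variables $Y_l$ with mean at most one, Ming et al. (2026, Theorem 3.3) prove that $\mathbb P(\Xi_i\ge y)\le e^{-y}$.

The sequence $\Xi_i/i$ is a supremum of reversed martingales, hence a reversed submartingale. By Doob's inequality, $\max_{I_n}\Xi_i$ is bounded in $L^3$. Lemma 11(a) and (23) give $0\le-\log\Psi\le C(1+\Xi_i)^{1/2}$.

Let $\zeta_n^\pm$ be the extreme values of $-\log Q_{k,i}(\mu^\star\pm n^{-2})-S_i$ over $I_n$ on the typical event, and zero elsewhere. By (24), they are remainders, and (U2) and (L2) hold with $\beta=0$.

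If $\kappa<1$, the strong law of large numbers shows that, almost surely, for large $n$ and all $i$ and $m$ considered,

$$\hat\lambda=1,\qquad\Xi_i=0,\qquad\sum_lv_l\ge ci.$$

It also gives $s^2\le\max_l|v_l|\sum_l|v_l|=o(i^2)$, so $\Psi\to1$ by Lemma 11(c). Hence (S) holds with $\xi_n=0$ for MED and NPTS, and with $\xi_n=\log2$ for NPTS$^\star$. Theorem 2 concludes the proof. ∎

### B.4 The $h$-moment condition: proof of Corollary 9

We use the following results, which BSH establish for this family (their Section 4.4.1 and its proofs), building on Agrawal et al. (2020).

- Their property (A2), stated in Section 3.3, holds for $D_\pi$.
- Over $F\in\mathcal F$ with $\mu_F\le m_0<\mu^\star$, the quantity $\mathcal K_{\inf}(F,\mu^\star)$ is bounded, and exceeds $\mathcal K_{\inf}(F,m_0)$ by at least a positive constant.
- $\mathbb P(nD_\pi(F_{1,n},\mu^\star)>y)\le C(n+1)^2e^{-y}$.
- $\mathcal K_{\inf}(F_k,\mu^\star)$ is the maximum of $\mathbb E_{F_k}\log\big(1-\lambda_1(X-\mu^\star)-\lambda_2(B-h(|X|))\big)$ over the pairs $\lambda_1,\lambda_2\ge0$ for which the argument is non-negative on $\mathbb R$.

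The first result gives (B2). By the next two, the event $\{F_{1,n}\in\mathcal F\}$ contributes an exponentially small term to (B1). On its complement the weight is one, and $\sum_n\mathbb P(F_{1,n}\notin\mathcal F)<\infty$ by (25) below.

For any arm $j$, Doob's inequality and the Marcinkiewicz–Zygmund inequality, applied to the averages of $h(|X_{j,l}|)$, give some $\epsilon>0$ such that

$$\mathbb P(F_{j,i}\notin\mathcal F\text{ for some }i\ge n)=O(n^{-1-\epsilon}).\tag{25}$$

Let $\phi$ be the logarithm in the last result, at a maximizing pair. Then $\mathbb E[e^\phi]<\infty$. The function $r\mapsto\mathbb E\log(r+(1-r)e^\phi)$ is maximized over $[0,1]$ at zero, so $\mathbb E[e^{-\phi}]\le1$. Thus $\phi$ has an exponential moment.

Every $G\in\mathcal F$ with mean above $\mu^\star-n^{-2}$ satisfies $\mathbb E_G[e^\phi]\le1+\lambda_1n^{-2}$. The Donsker–Varadhan inequality then gives

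$$i\,\mathcal K_{\inf}(F_{k,i},\mu^\star-n^{-2})\ge S_i-\lambda_1in^{-2}.$$

With (25), this proves (8). All arms have finite variance, so the proof of Corollary 6 applies with $a_n=0$, $C_n=1$ and $\beta=0$. ∎
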